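# Stratification Learning at Any Smoothness: An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

We study the recovery of smooth surfaces of different dimensions from an unlabeled sample of their union. The surfaces may cross, touch or contain one another, and may self-intersect. Suppose those of dimension $d$ have smoothness $\beta_d\ge2$ and receive $n_d$ of the $n$ points on average. We show that recovery is governed by the ratio of $n_d$ to $\max_{j>d}n_j^{d/(d+\beta_d(j-d))}$. When these ratios are large, a polynomial-time algorithm finds the dimensions present and attains Hausdorff error $(\log n/n_d)^{\beta_d/d}$ in each, without knowing the weights or the smoothness. For $n_d$ polynomial in $n$, this is the optimal rate even with labeled data. When a ratio is small, no test can tell, in the worst case, whether the surfaces of that dimension exist. The two regimes are separated by a constant factor.

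## 1 Introduction

Many point clouds contain structures of several dimensions at once. Galaxy catalogs contain filaments and sheets within a diffuse background, and different classes of images can have different numbers of degrees of freedom. Stratification learning is the task of finding which dimensions are present and reconstructing the corresponding parts of the support (Haro et al., 2006; Bendich et al., 2012). We call the part of dimension $d$ a *layer*.

For a single embedded $d$-dimensional surface of smoothness $\beta$, local polynomial fitting achieves Hausdorff error $(\log n/n)^{\beta/d}$ (Aamari and Levrard, 2019). This relies on every small ball meeting the support in one sheet, which fails at intersections. Aamari and Berenfeld (2024) removed all assumptions on intersections for twice differentiable layers and obtained the rate $(\log n/n)^{2/d}$ for each of them.

Two questions remain. The first is whether the faster rates available for smoother surfaces survive arbitrary intersections. The second is how light a layer can be. A curve lying within a heavily sampled surface has to be picked out from the points of that surface, and one might expect the error to grow gradually as the weight of the curve decreases. To our knowledge, the minimax rate as a function of the weights was unknown even for $\beta=2$.

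We answer both questions. Let $n_d$ be the expected number of points on the layer of dimension $d$, let $\beta_d$ be its smoothness, and define

$$
\gamma_{d,j}=\frac{d}{d+\beta_d(j-d)},\qquad n_d^\star=\max_{j>d}\,n_j^{\gamma_{d,j}}. \tag{1}
$$

If $n_d\ge Cn_d^\star$, the layer can be estimated at the rate $(\log n/n_d)^{\beta_d/d}$, as if the other layers were absent. If $n_d\le n_d^\star/C$, it cannot even be detected. So the error does not grow gradually: it jumps from the labeled-data rate to a constant. For example, with $\beta_d=2$ in $\mathbb R^3$, the threshold is of order $n^{1/3}$ for a curve in a surface, $n^{1/5}$ for a curve in ambient clutter, and $n^{1/2}$ for a surface in ambient clutter.

Section 2 reviews earlier work and describes the algorithm. Section 3 gives the model and the results, and Section 4 discusses their scope. The proofs are in Section 5.

## 2 The methodology

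### 2.1 Some precedents

The closest work is that of Aamari and Berenfeld (2024), whose method detects immersed $C^2$ layers in order of increasing dimension. Martinez et al. (2026) allow smoother layers, but they study distribution estimation and assume that the layers are embedded and meet transversally. A single $C^2$ surface with a fixed proportion of uniform clutter is treated by Genovese et al. (2012) and Aamari and Levrard (2018).

The exponent in (1) comes from the connect-the-dots problem. Arias-Castro et al. (2005) show that, among $n$ uniform points in a $j$-dimensional cube, the largest number lying on a $d$-dimensional Hölder surface is of order $n^{\gamma_{d,j}}$. Arias-Castro et al. (2006) give this order as the detection threshold for planar curves and attain it with a multiscale algorithm.

In general, however, counting the points on the best surface does not determine what is detectable. If the clutter is known to be exactly uniform, the counts in a fixed grid reveal a surface as soon as $n_d\gg\sqrt n$, and $\gamma_{d,j}$ can exceed $1/2$. We prove that (1) is the threshold in all dimensions when the sampling densities are only known to be bounded above and below, as is usual in manifold estimation.

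### 2.2 The algorithm

We observe $X_1,\dots,X_n\in\mathbb R^D$. The algorithm is given a regularity bound $L$ and a largest smoothness $\bar\beta$; see Section 3.1. It uses constants $L_1,C_1,C_2\ge1$ and $\kappa\le1$ that depend only on $(D,L,\bar\beta)$ and are fixed in Section 5.

#### 2.2.1 Patches and witnesses

Near an intersection there is no single surface to fit. We therefore keep every small piece of smooth surface that the data support, together with its tangent spaces.

Let $\mathcal H$ be the set of powers of two in $[n^{-2},(\log n)^{-2}]$, and let $\mathcal B$ be the set of numbers $2+i/\log n\le\bar\beta$ with $i\ge0$ an integer. Fix a dimension $d$, a set $I$ of $d$ coordinates, $h\in\mathcal H$ and $\beta\in\mathcal B$. Put $T=\lceil(\log n)^{1/d}\rceil$.

Partition $\mathbb R^I$ into cubic *cells* of side $h$, and group these into cubic *blocks* of $T^d$ cells. We use only blocks that meet $[-L,L]^I$.

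A *patch* on a block assigns to each cell, with center $z$, a polynomial $p_z:\mathbb R^I\to\mathbb R^{I^c}$ of degree less than $\beta$. For all centers $z,z'$ and all multi-indices $a$ with $|a|<\beta$, we require

$$
\partial^ap_z(z)\in h^{\beta-|a|}\mathbb Z^{I^c},\qquad |\partial^ap_z(z)|\le L_1,\qquad |\partial^a(p_z-p_{z'})(z)|\le L_1|z-z'|^{\beta-|a|}. \tag{2}
$$

The *tube* of the patch is the union, over its cells, of the sets

$$
\{x:\ x_I\text{ is in the cell of }z,\ \ |x_{I^c}-p_z(x_I)|\le L_1h^\beta\}.
$$

A cell is *occupied* if its set contains a data point. A patch is a *witness* if at least half of its cells are occupied. When $d=D$, a patch and its tube are simply a block.

For $d<D$, let $\widehat{\mathcal T}(h,\beta)$ be the following finite set of pairs $(x,\Pi)$. For each witness with parameters $(h,\beta)$, over all choices of $I$, place a grid of mesh $h^{\bar\beta}$ in each cell. Record the points $x$ of the graph of $p_z$ above this grid, each with the orthogonal projection $\Pi$ onto its tangent space.

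We write $H$ for the Hausdorff distance in $\mathbb R^D$, and $H_\rho$ for the Hausdorff distance between sets of pairs under the metric $|x-x'|+\rho\|\Pi-\Pi'\|$.

#### 2.2.2 Choosing the scale and the smoothness

A thick tube can be filled by points from a layer of higher dimension. To prevent this, the algorithm estimates the weights of those layers first.

> **Algorithm 1. Recovery of the layers from witnesses**
>
> **Input:** the data, $L$ and $\bar\beta$. Let $B$ be the smallest power of two with $B\ge C_1/\kappa$.
>
> **Steps:** for $d=D,D-1,\dots,1$:
>
> 1. Call $(h,\beta)$ *safe* if $\hat n_j\,h^{d+\beta(j-d)}\le\kappa$ for all $j>d$.
> 2. Find the smallest $h_0\in\mathcal H$ such that some safe pair $(h_0,\beta)$ has a witness. If there is none, declare dimension $d$ absent, set $\hat n_d=0$, and go to the next dimension.
> 3. Declare dimension $d$ present. Set $\hat n_d=2^dC_1h_0^{-d}$, $\hat h=Bh_0$ and $\rho=T\hat h$.
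> 4. If $d<D$, consider only those $\beta\in\mathcal B$ for which $(\hat h,\beta)$ is safe. Let $\hat\beta$ be the largest one such that
> $$H_\rho\big(\widehat{\mathcal T}(\hat h,\hat\beta),\widehat{\mathcal T}(\hat h,\beta)\big)\le2C_2\rho^{\beta}\quad\text{for all such }\beta\le\hat\beta .$$
> Return $\widehat{\mathcal T}_d=\widehat{\mathcal T}(\hat h,\hat\beta)$ and the set $\widehat M_d$ of its base points.

If Step 4 does not produce a nonempty set, we return $\widehat M_d=\{0\}$.

#### 2.2.3 Comparison with closely related methods

- *Patches.* These form the classical nets of Kolmogorov and Tikhomirov (1959), which Arias-Castro et al. (2010) apply to point clouds. A net for a whole surface is exponentially large. A block with about $\log n$ cells has only polynomially many patches, yet it is large enough to exclude false witnesses.
- *Occupancy.* We count cells rather than points. A layer of lower dimension occupies few cells however heavily it is sampled, so it does not have to be removed first.
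- *Intersections.* A witness may collect points from several sheets. One of them occupies a fixed fraction of the cells, and this forces the whole witness to follow that sheet. No angle condition is involved.
- *Adaptation.* Step 4 is the selection rule of Lepski (1991).

## 3 Mathematical analysis

### 3.1 Generative model

Let $r$ be the largest integer less than $\beta$. The $C^\beta$ norm of a function is the maximum of the sup norms of its derivatives of order at most $r$ and the $(\beta-r)$-Hölder constants of its derivatives of order $r$.

A *sheet* of dimension $d$ and smoothness $\beta$ is a graph

$$
\Gamma=\{x:\ x_I\in Q,\ x_{I^c}=f(x_I)\}.
$$

Here $|I|=d$, the set $Q\subset[-L,L]^I$ is an open cube with side in $[1/L,1]$, and $\|f\|_{C^\beta(Q)}\le L$. The *core* of $\Gamma$ is its part above the concentric open cube of half the side. We write $\lambda_\Gamma$ for the image on $\Gamma$ of Lebesgue measure on $Q$.

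A *layer* $M_d$ is a union of at most $L$ sheets of dimension $d$ and smoothness $\beta_d\in[2,\bar\beta]$. It carries a probability measure $\mu_d$ such that

$$
L^{-1}\sum_\Gamma\lambda_\Gamma\le\mu_d\le L\sum_\Gamma\lambda_\Gamma .
$$

For $d<D$ we exclude boundaries: every point of a sheet must have a neighborhood in that sheet that lies in some core. The layer $d=D$ represents clutter and is exempt from this condition. The tangent bundle $\mathcal T_d$ consists of the pairs $(x,\Pi)$ such that $x$ lies on a sheet and $\Pi$ is the projection onto the tangent space of that sheet at $x$.

Any $C^\beta$ immersion of a compact manifold without boundary, connected or not, with a density bounded above and below, is a layer for $L$ large enough. Nothing is assumed about how the sheets meet, within a layer or across layers.

The data are independent draws from

$$
P=\sum_{d\in\mathcal D}\alpha_d\mu_d,\qquad \mathcal D\subset\{1,\dots,D\},
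$$

where the weights $\alpha_d$ are positive and may depend on $n$. We put $n_d=\alpha_dn$, with $n_d=0$ for $d\notin\mathcal D$. Throughout, $C$ and $c$ are positive constants that depend only on $(D,L,\bar\beta)$.

### 3.2 Performance guarantees

**Theorem 1.** *There is $C$ such that the following holds for $n\ge C$. Assume that*

$$
n_d\ge(\log n)^{3D}\quad\text{and}\quad n_d\ge Cn_j^{\gamma_{d,j}}\ \text{ for all }j>d \tag{3}
$$

*for every $d\in\mathcal D$. Then, with probability at least $1-n^{-\bar\beta}$, Algorithm 1 declares exactly the dimensions in $\mathcal D$ present, and for every $d\in\mathcal D$ with $d<D$,*

$$
H(\widehat M_d,M_d)\le C\Big(\frac{\log n}{n_d}\Big)^{\beta_d/d},\qquad H_1(\widehat{\mathcal T}_d,\mathcal T_d)\le C\Big(\frac{\log n}{n_d}\Big)^{(\beta_d-1)/d}.
$$

*The algorithm uses at most $n^C$ arithmetic operations. If the true $n_j$ replace the $\hat n_j$ in Step 1, the conclusions for a given $d$ require (3) only for that $d$.*

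For fixed weights, (3) holds for all large $n$. Theorem 1 thus extends the rate of Aamari and Berenfeld (2024) to every smoothness, and that of Aamari and Levrard (2019) to arbitrary intersections.

### 3.3 Lower bounds

In the next two results, $L$ is at least a constant depending on $(D,\bar\beta)$. We fix $\mathcal D$, the weights and the smoothness indices, and denote the resulting class of distributions by $\mathcal P$.

**Theorem 2.** *Let $d<j$ belong to $\mathcal D$, with $n_d\ge1$. There are two priors $\pi_1,\pi_2$ on $\mathcal P$, and a distribution $P_0$ in the model with no layer of dimension $d$, such that*

$$
\mathrm{TV}\Big(\int P^{\otimes n}\,\pi_i(dP),\ P_0^{\otimes n}\Big)\le C\Big(\frac{n_d}{n_j^{\gamma_{d,j}}}\Big)^{c},\qquad i=1,2 .
$$

*Any $d$-dimensional layer drawn from $\pi_1$ is at distance at least $c$ from any drawn from $\pi_2$.*

So when $n_d/n_d^\star\to0$, every test for the presence of dimension $d$ is asymptotically no better than guessing.

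**Corollary 1.** *Fix $a>0$. Let $d\in\mathcal D$ with $d<D$ and $n_d\ge n^a$. For large $n$,*

$$
\inf_{\widehat M}\sup_{P\in\mathcal P}\mathbb E\,H(\widehat M,M_d)\asymp
\begin{cases}(\log n/n_d)^{\beta_d/d},& n_d\ge Cn_d^\star,\\ 1,& n_d\le n_d^\star/C,\end{cases}
$$

*where the implied constants may also depend on $a$.*

Theorem 2 is the harder of the two theorems. We hide a random surface that fluctuates at every scale, and adjust the density of the host layer near it so that coarse counts are unaffected. Small groups of nearby points on the surface still reveal information about its position and orientation. The main task is to show that these groups, of all sizes and scales together, cannot be told from chance alignments.

## 4 Discussion

The results determine the minimax Hausdorff rate of stratification learning for all smoothness indices $\beta_d\ge2$ and all polynomial weights, outside a constant-factor window around the threshold. Only layers of higher dimension affect a given layer, and their smoothness plays no role.

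Several limitations should be kept in mind. The data are noiseless and the surfaces have no boundary. Surfaces of the same dimension are pooled into one layer and must have comparable densities. The constants, including the exponent in the running time, depend on $(D,L,\bar\beta)$, and we do not propose Algorithm 1 as a practical method.

Theorem 2 uses the fact that the density of the host layer is unknown, although the perturbation it needs tends to zero uniformly with $n_d/n_j^{\gamma_{d,j}}$. Section 2.1 shows that some such uncertainty is necessary when $\gamma_{d,j}>1/2$. We have not determined the threshold for host densities that are smooth or known.

## 5 Proofs

The constants $C$ and $c$ may change from line to line. In Sections 5.1 and 5.2, $n$ is larger than a suitable constant and $\rho=Th$. Note that $\log n\le T^d\le2^d\log n$, and that $\rho\to0$ uniformly over $h\in\mathcal H$.

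### 5.1 Preliminaries

#### 5.1.1 Patches

**Lemma 1.** *For $L_1$ large enough, the following hold.*

*(a) Let $\Gamma$ be the graph of a function $f$, and a sheet of smoothness at least $\beta$. On every block contained in the domain of $f$, there is a patch whose tube contains the part of $\Gamma$ above the block, and such that on each cell*

$$
|f-p_z|+h|\nabla f-\nabla p_z|\le Ch^\beta. \tag{4}
$$

*(b) For every patch there is a function $f$ on its block that satisfies (4) and has $\|f\|_{C^\beta}\le C$.*

*(c) The number of patches of dimension $d$, over all parameters and blocks, is at most $\exp(C_0T^d)$ for a constant $C_0$. They can be listed in time $n^C$.*

*Proof.* (a) Take the Taylor polynomial of $f$ at each center $z$, and round its derivatives at $z$ to the lattices in (2). The rounding error $e_z$ satisfies $|\partial^ae_z(u)|\le C\max(h,|u-z|)^{\beta-|a|}$. Distinct centers are at least $h$ apart, so Taylor's theorem gives (2) and (4), with constants that do not involve $L_1$. Choose $L_1$ larger than these.

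(b) We use Whitney's gluing. Let $f=\sum_z\vartheta_zp_z$, where $(\vartheta_z)$ is a smooth partition of unity on the block, $\vartheta_z$ is supported within $Ch$ of $z$, and $|\partial^a\vartheta_z|\le Ch^{-|a|}$. Let $r$ be the largest integer less than $\beta$. By (2) and the Leibniz rule,

$$
|\partial^a(f-p_z)|\le Ch^{\beta-|a|}\quad\text{on the cell of }z,\qquad |a|\le r+1 .
$$

This gives (4) and bounds the derivatives of $f$ up to order $r$.

It remains to bound $|\partial^af(u)-\partial^af(u')|$ for $|a|=r$. If $|u-u'|\le h$, the bound on the derivatives of order $r+1$ gives $C|u-u'|^{\beta-r}$. Otherwise we get the same bound by comparing with the constants $\partial^ap_z$ and $\partial^ap_{z'}$ of the two cells and using (2).

(c) There are at most $n^C$ choices for the parameters, the block and the polynomial on one cell. Given $p_{z'}$, condition (2) leaves at most $C$ choices for the polynomial on an adjacent cell. This gives $n^CC^{T^d}$ candidates, which we list and check against (2). ∎

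#### 5.1.2 Tubes and layers

**Lemma 2.** *Consider a patch of dimension $d$ with parameters $(h,\beta)$.*

*(a) If $j\ge d$, its tube has $\mu_j$-measure at most $CT^dh^{d+\beta(j-d)}$.*

*(b) If $j<d$, the points of $M_j$ can occupy at most $CT^{d-1}$ of its cells.*

*Proof.* By Lemma 1(b), the tube lies within $Ch^\beta$ of a $C$-Lipschitz graph over a cube of side $\rho$. It is therefore covered by $C(\rho/h^\beta)^d$ balls of radius $h^\beta$. Each ball has $\mu_j$-measure at most $Ch^{\beta j}$, which gives (a).

The tube also has diameter at most $C\rho$. Its intersection with a $j$-dimensional sheet is thus covered by $CT^j$ sets of diameter $h$, and each such set lies above at most $C$ cells. This gives (b). ∎

#### 5.1.3 Functions that are small on many cells

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $q$ is a polynomial of degree at most $r$, and $E$ is a subset of a cube $Q\subset\mathbb R^d$ with relative volume at least $\delta$, then

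$$
\sup_Q|q|\le(4d/\delta)^r\sup_E|q| .
$$

**Lemma 3.** *Let $G$ be a function on a block with $\|G\|_{C^\beta}\le K$. Suppose that at least $T^d/(4L)$ cells contain a point where $|G|\le Kh^\beta$. Then $|G|+\rho|\nabla G|\le CK\rho^\beta$ on the whole block.*

*Proof.* We may assume that $G$ is real-valued. Let $q$ be its Taylor polynomial at the center of the block, so that $|G-q|+\rho|\nabla G-\nabla q|\le CK\rho^\beta$. Let $N$ be the supremum of $|q|$ on the block. By equivalence of norms on polynomials of bounded degree, $|\nabla q|\le CN/\rho$.

It follows that $|q|\le CK\rho^\beta+CN/T$ throughout each of the given cells. The Remez inequality then gives $N\le CK\rho^\beta+CN/T$. Since $T$ is large, $N\le CK\rho^\beta$, and the claim follows. ∎

### 5.2 Performance guarantees for Algorithm 1

#### 5.2.1 The good event

Let $\Omega$ be the event that the following hold for every $d$.

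- **(E1)** For every patch of dimension $d$, and every $j\ge d$ with $n_jh^{d+\beta(j-d)}\le\kappa$, the tube contains fewer than $T^d/(4D)$ of the points drawn from $\mu_j$.
- **(E2)** For every sheet of $M_d$, every $h\in\mathcal H$ with $n_dh^d\ge C_1$, and every block in the domain of the sheet, at least half of the cells lie below a data point on that sheet.

By Lemma 2(a), the count in (E1) is binomial with mean at most $C\kappa T^d$. By Chernoff's bound, one instance of (E1) fails with probability at most $(C\kappa)^{T^d/(4D)}$. A union bound over sets of cells shows that one instance of (E2) fails with probability at most $2^{T^d}\exp(-C_1T^d/(2L))$.

Choose $\kappa$ small and $C_1$ large, so that both bounds are at most $\exp(-(C_0+\bar\beta+1)T^d)$. Lemma 1(c) then gives $\mathbb P(\Omega)\ge1-n^{-\bar\beta}$.

#### 5.2.2 Every witness follows one sheet

**Lemma 4.** *Assume $\Omega$, and let $(h,\beta)\in\mathcal H\times\mathcal B$ satisfy $n_jh^{d+\beta(j-d)}\le\kappa$ for all $j>d$.*

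*(a) If there is a witness of dimension $d$ with parameters $(h,\beta)$, then $n_dh^d>\kappa$.*

*(b) If $n_dh^d\ge C_1$ and $\beta\le\beta_d$, there is such a witness. If also $d<D$, then*

$$
H_\rho(\widehat{\mathcal T}(h,\beta),\mathcal T_d)\le C_2\rho^\beta
$$

*for a constant $C_2$.*

*Proof.* Consider a witness. By (E1) and Lemma 2(b), each layer of dimension other than $d$ occupies fewer than $T^d/(4D)$ cells. The points drawn from $\mu_d$ therefore occupy more than $T^d/4$ cells. Part (a) follows from (E1) with $j=d$.

For (b), Lemma 1(a) and (E2) provide a witness on every block in the domain of a sheet of $M_d$. Let $d<D$. Every pair $(x,\Pi)\in\mathcal T_d$ comes from a point of a core, and the block below that point lies in the domain of the sheet. By (4), the pair is within $C\rho^\beta$ of $\widehat{\mathcal T}(h,\beta)$.

Conversely, take any witness. Let $u\mapsto\phi(u)$ parametrize the graph of the function given by Lemma 1(b). The cores cover $M_d$, so the data points in a single core occupy at least $T^d/(4L)$ cells. Write the corresponding sheet as

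$$
\Gamma=\{\Psi=0\},\qquad \Psi(x)=x_{J^c}-f_\Gamma(x_J),
$$

where the coordinate set $J$ need not be that of the witness.

The image of $\phi$ is within $C\rho$ of the core, so $G=\Psi\circ\phi$ is defined on the whole block, and $\|G\|_{C^\beta}\le C$. In each of the cells just mentioned there is a point where $\phi$ is within $Ch^\beta$ of $\Gamma$, and hence where $|G|\le Ch^\beta$. By Lemma 3,

$$
|G|+\rho|\nabla G|\le C\rho^\beta .
$$

Fix $u$, and let $x\in\Gamma$ have the same $J$-coordinates as $\phi(u)$. Then $|x-\phi(u)|=|G(u)|$. The differential $d\Psi$ is the same at these two points, and its kernel is the tangent space of $\Gamma$ at $x$. Any vector $w$ is within $|d\Psi\,w|$ of this kernel.

A unit tangent vector at $\phi(u)$ has the form $d\phi\,w'$ with $|w'|\le1$. It is therefore within $|\nabla G(u)|$ of the tangent space of $\Gamma$. Both tangent spaces have dimension $d$, so their projections differ by at most $C\rho^{\beta-1}$. Together with (4), this puts every pair recorded for the witness within $C\rho^\beta$ of $\mathcal T_d$. ∎

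#### 5.2.3 Choice of parameters

We now prove Theorem 1. Assume $\Omega$. We show by downward induction that

$$
n_j\le\hat n_j\le(2^DC_1/\kappa)\,n_j. \tag{5}
$$

Suppose that (5) holds for all $j>d$. Then Lemma 4 applies to every safe pair. If $d\notin\mathcal D$, part (a) shows that no safe pair has a witness. The dimension is declared absent, and (5) holds for $d$.

Now let $d\in\mathcal D$, and let $\beta_*$ be the largest element of $\mathcal B$ that does not exceed $\beta_d$. For $h\in\mathcal H$ we have $h^{\beta_*}\le Ch^{\beta_d}$. So if $n_dh^d\le(2B)^dC_1$, then

$$
\hat n_j\,h^{d+\beta_*(j-d)}\le C\,n_j\,n_d^{-1/\gamma_{d,j}}\le\kappa\qquad\text{for all }j>d,
$$

provided the constant in (3) is large enough. All these pairs $(h,\beta_*)$ are therefore safe.

Let $h_*$ be the smallest power of two with $n_dh_*^d\ge C_1$. By (3), both $h_*$ and $Bh_*$ lie in $\mathcal H$. Lemma 4(b) gives $h_0\le h_*$, and with Lemma 4(a) we obtain

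$$
\kappa<n_dh_0^d\le2^dC_1 .
$$

This proves (5) for $d$. It also shows that $C_1\le n_d\hat h^d\le(2B)^dC_1$, so $(\hat h,\beta_*)$ is safe.

Let $d<D$. By Lemma 4(b) and the triangle inequality, $\beta_*$ passes the test in Step 4. Hence $\hat\beta\ge\beta_*$, and

$$
H_\rho(\widehat{\mathcal T}_d,\mathcal T_d)\le2C_2\rho^{\beta_*}+C_2\rho^{\beta_*}\le C\rho^{\beta_d}.
$$

Since $\rho\asymp(\log n/n_d)^{1/d}$, both error bounds follow.

The running time follows from Lemma 1(c), as all the sets compared in Step 4 have at most $n^C$ elements. When the true $n_j$ are used, (5) is automatic and no induction is needed. ∎

### 5.3 Proof of Theorem 2

Write $\beta=\beta_d$ and $m=j-d$, and set

$$
p=\max(d,\beta m),\qquad 1+\theta=\frac{p+1/2}{d},\qquad \varepsilon=\frac1{4\bar\beta D}.
$$

Then $\theta>0$ and $\varepsilon(D+1+\theta)\le1/2$. Since $\beta\ge2$, we have $\beta m+(\beta-1)d\ge p+1$. It follows that

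$$
p+\varepsilon m\le(d-\varepsilon)(1+\theta),\qquad (\beta-\varepsilon)m+(\beta-1-\varepsilon)d\ge(d+\varepsilon)(1+\theta). \tag{6}
$$

The proof is a truncated second moment argument (Ingster and Suslina, 2003). Its Fourier step adapts the local nondeterminism method for local times (Berman, 1973). The use of both the total charge and the dipole moment of a group of points is familiar from the study of Coulomb gases (Fröhlich and Spencer, 1981).

#### 5.3.1 The random surface

Let the host layer be a fixed smoothly embedded $j$-torus if $j<D$, and a cube if $j=D$. It contains a smoothly embedded copy of $(\mathbb R/\mathbb Z)^d\times[-5,5]^m$. For the cube, take a tubular neighborhood of a $d$-torus embedded in $\mathbb R^{d+1}$.

Let $\mu^0$ be a probability measure on the host, with density bounded above and below, whose density in these product coordinates is a constant $c_0\le1$. Fix the layers of all other dimensions arbitrarily, and let

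$$
P_0=(\alpha_d+\alpha_j)\mu^0+\sum_{i\ne d,j}\alpha_i\mu_i .
$$

Let $R$ be the smallest power of two with $R\ge128\,n_d^{1/d}$. Let $\mathbb T=(\mathbb R/R\mathbb Z)^d$, with distances measured in the sup norm. Fix a smooth function $\psi$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Define $S:\mathbb T\to\mathbb R^m$ by

$$
S(u)=\sum_{\ell}A_\ell\sum_z\psi\Big(\frac{u-z}{\ell}\Big)\Big(\xi_{\ell,z}+\Xi_{\ell,z}\frac{u-z}{\ell}\Big),\qquad A_\ell=\ell^\beta\min(\ell,1/\ell)^\varepsilon. \tag{7}
$$

Here $\ell$ ranges over the numbers $2^i\le R/16$ with $i\in\mathbb Z$, and $z$ ranges over the grid of mesh $\ell$ in $\mathbb T$. The entries of $\xi_{\ell,z}\in\mathbb R^m$ and $\Xi_{\ell,z}\in\mathbb R^{m\times d}$ are independent, with a fixed $C^\infty$ density supported in $[-1,1]$. Thus both the height and the slope are randomized at every scale.

Put $b=a_0R^{-\beta}$ and $s(x)=bS(Rx)$. Level $\ell$ contributes at most $Ca_0\min(\ell,1/\ell)^\varepsilon$ to $\|s\|_{C^\beta}$. These terms are summable, so we can fix $a_0\le1$ such that $\|s\|_{C^\beta}\le1$ always. Let $\mu_d$ be the law of $(U,s(U))$ in the product coordinates, with $U$ uniform. By the implicit function theorem, this defines a layer when $L$ exceeds a constant.

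Let $k$ be a smooth function supported in $[-1,1]^m$, with integral $1$ and vanishing moments of orders $1,\dots,D$. Its Fourier transform satisfies

$$
|1-\hat k(\omega)|^2\le C\min(1,|\omega|)^d. \tag{8}
$$

Define the host measure by

$$
\alpha_j\mu_j=(\alpha_d+\alpha_j)\mu^0-\alpha_d\,b^{-m}k\Big(\frac{x'-s(x)}{b}\Big)\,dx\,dx' ,
$$

and set

$$
\lambda=n_dR^{-d}\le1,\qquad \Lambda=c_0\,n_jR^{-d}b^m\ge c\,n_j\,n_d^{-1/\gamma_{d,j}}. \tag{9}
$$

We may assume that $\Lambda$ exceeds a large constant, since otherwise the total variation bound is trivial and we can take $\mu_j=\mu^0$. Because $\alpha_db^{-m}=c_0\alpha_j\lambda/\Lambda$, the measure $\mu_j$ is then a probability measure between $\mu^0/2$ and $3\mu^0$. The resulting mixture $P_S$ therefore belongs to $\mathcal P$.

Let $\pi_1$ be the law of $P_S$. To define $\pi_2$, add $3$ to the first coordinate of $s$. The two families of layers are a constant distance apart. The calculation below is the same for both priors, so we treat $\pi_1$.

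In the rescaled coordinates $(u,y)=(Rx,x'/b)$, we have

$$
P_S-P_0=\frac\lambda n\big[\delta_{S(u)}(dy)-k(y-S(u))\,dy\big]\,du,\qquad P_0\ge\frac\Lambda n\,du\,dy, \tag{10}
$$

where the inequality holds throughout the coordinate region.

#### 5.3.2 Reduction to a Fourier estimate

For $v=(v_1,\dots,v_t)\in\mathbb T^t$, define a signed measure on $(\mathbb R^m)^t$ by

$$
\nu_v=\mathbb E\bigotimes_{i=1}^t\big[\delta_{S(v_i)}(dy_i)-k(y_i-S(v_i))\,dy_i\big].
$$

Its total variation norm is at most $C^t$, and integrating out any one $y_i$ gives zero. Let

$$
F(v)=\int\prod_{i=1}^t|1-\hat k(\omega_i)|^2\ \Big|\mathbb E\exp\Big(\mathrm i\sum_{i=1}^t\langle\omega_i,S(v_i)\rangle\Big)\Big|^2d\omega_1\cdots d\omega_t .
$$

By Plancherel's theorem, when $F(v)$ is finite, $\nu_v$ has a density whose squared $L^2$ norm is at most $F(v)$.

We measure how tightly the points $v_i$ are grouped by

$$
W(v)=g(R)\sum_{\tau}\prod_{\{i,l\}\in\tau}g(|v_i-v_l|),\qquad g(r)=r^{-d}\min(r,1/r)^\varepsilon,
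$$

where $\tau$ ranges over the trees on $\{1,\dots,t\}$. The function $g(|\cdot|)$ is integrable on $\mathbb R^d$, and $R^dg(R)\le1$. Integrating leaf by leaf and using Cayley's formula gives

$$
\int_{\mathbb T^t}W\le t^{t-2}C^{t-1}\le C^t\,t!. \tag{11}
$$

**Lemma 5.** *For every $t\ge1$, we have $\int_{\mathbb T^t}F\,W^{-\theta}\le C^t\,t!$.*

We first deduce the theorem from this lemma. Use (10) to expand $\mathbb E P_S^{\otimes n}-P_0^{\otimes n}$ as a sum over nonempty sets $J\subset\{1,\dots,n\}$. If $|J|=t$, the term for $J$ is $(\lambda/n)^t\,\nu_v(dy)\,dv$ on the coordinates in $J$, times $P_0$ on every other coordinate. For $\eta>0$, split this term according to whether $W(v)>\eta^{-t}$.

By (11), the set $\{W>\eta^{-t}\}$ has volume at most $(C\eta)^tt!$. The parts on which $W>\eta^{-t}$ therefore have total variation norms summing to at most

$$
\sum_{t\ge1}\binom nt\Big(\frac\lambda n\Big)^tC^t(C\eta)^t\,t!\le\sum_{t\ge1}(C\eta)^t .
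$$

Each remaining part has a density with respect to $P_0^{\otimes n}$. This density depends only on the coordinates in $J$. It has mean zero in each of them, because the truncation does not involve $y$. The remaining parts are thus orthogonal in $L^2(P_0^{\otimes n})$. By (10) and Lemma 5, the squared norm of their sum is at most

$$
\sum_{t\ge1}\binom nt\Big(\frac{\lambda^2}{n\Lambda}\Big)^t\int_{W\le\eta^{-t}}F\ \le\ \sum_{t\ge1}\Big(\frac{C\eta^{-\theta}}{\Lambda}\Big)^t .
$$

Take $\eta=\Lambda^{-1/(2+\theta)}$, so that $\eta^{-\theta}/\Lambda=\eta^2$. Since the $L^2$ norm bounds the $L^1$ norm, we obtain

$$
\mathrm{TV}\big(\mathbb EP_S^{\otimes n},P_0^{\otimes n}\big)\le C\Lambda^{-1/(2+\theta)} .
$$

With (9), this proves Theorem 2. ∎

#### 5.3.3 Proof of Lemma 5

**Step 1: perturbing the points.** For a configuration $u\in\mathbb T^t$ of distinct points, let

$$
\delta_i(u)=\min\Big(1,\ \min_{l\ne i}|u_i-u_l|\Big).
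$$

Let $\mathbb E_u$ denote expectation over independent points $v_i$, each uniform in the cube $|v_i-u_i|\le\delta_i(u)/100$. This perturbation changes every pairwise distance by at most two percent, so $W(v)\ge C^{-t}W(u)$.

For any function $\Phi\ge0$,

$$
\int\Phi(v)\,dv\le3^{dt}\int\mathbb E_u\Phi(v)\,du. \tag{12}
$$

To see this, fix $v$ and consider those $u$ with $|u_i-v_i|\le\delta_i(v)/200$ for all $i$. For such $u$, the ratio $\delta_i(u)/\delta_i(v)$ lies in $[0.99,1.01]$. The density of $v$ given $u$ is then at least $\prod_i(1.01\,\delta_i(v)/50)^{-d}$. These $u$ fill a set of volume $\prod_i(\delta_i(v)/100)^d$, and (12) follows.

We will construct, for each $u$, a tree $\tau$ such that

$$
\mathbb E_uF(v)\le C^t\Big(g(R)\prod_{\{i,l\}\in\tau}g(|u_i-u_l|)\Big)^{1+\theta}\le C^t\,W(u)^{1+\theta}. \tag{13}
$$

The lemma then follows from (11) and from (12) with $\Phi=FW^{-\theta}$.

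**Step 2: ordering the points.** Fix $u$, and link two points when their distance is less than $1$. In each connected component choose a representative. If the component has more than one point, choose one member of its closest pair and call the other member its *partner*.

A representative without a partner has $\delta_i=1$. A representative $u_i$ with partner $u_l$ has $\delta_i=\delta_l=|u_i-u_l|$.

Take a maximal set of representatives at mutual distance at least $40$, and call them *leaders*. We arrange all the points in a sequence of groups, each with a radius $r$.

- The first groups are the leaders, in any order, each together with its partner if it has one. The radius is $R/2$ for the first leader, and the distance to the nearest earlier leader for the others. Thus $r\ge40$.
- Every remaining point forms a group by itself, with radius equal to its distance to the nearest earlier point. We list the remaining representatives first, and then add the other points along links. Thus $r\le40$.

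The tree $\tau$ joins each partner to its leader, and joins every other point except the first leader to the earlier point that defines its radius.

**Step 3: assigning a term of (7) to each group.** Consider a group of radius $r$, and let $u_i$ be its leader or its only point. Let $\ell$ be the power of two in $(r/16,r/8]$. Let $z$ be a grid point of level $\ell$ with $|u_i-z|\le\ell/2$, and write $\psi_{\ell,z}=\psi((\cdot-z)/\ell)$. For every possible $v$,

$$
\psi_{\ell,z}(v_l)=1\ \text{ if }l\text{ is in the group},\qquad \psi_{\ell,z}(v_l)=0\ \text{ if }l\text{ is in an earlier group}. \tag{14}
$$

Indeed, for a leader we have $\ell>2.5$. The points of its group are within $\ell/2+1.01\le\ell$ of $z$, and earlier points are at distance at least $r-1.01-\ell/2>2\ell$. For any other group, $|v_i-z|\le\ell/2+r/100\le\ell$, and earlier points are at distance at least $0.99r-\ell/2>2\ell$.

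By (14), different groups are assigned different pairs $(\ell,z)$.

The characteristic function in $F(v)$ is a product over all pairs $(\ell,z)$, and each factor has modulus at most $1$. We keep only the factors assigned to groups. Let $\varphi(x)=(1+|x|)^{-D-1}$, where $|x|$ is the Euclidean or Frobenius norm. The coefficients in (7) have a smooth, compactly supported density, so the squared modulus of the factor for $(\ell,z)$ is at most

$$
C\,\varphi\Big(A_\ell\sum_l\psi_{\ell,z}(v_l)\,\omega_l\Big)\ \varphi\Big(\frac{A_\ell}{\ell}\sum_l\psi_{\ell,z}(v_l)\,\omega_l(v_l-z)^\top\Big). \tag{15}
$$

**Step 4: integrating group by group.** By (14), the variables $(\omega_l,v_l)$ of a group do not appear in the factors of later groups. We may therefore integrate out the first group, then the second, and so on. It suffices to bound the integral for each group uniformly in the variables of later groups. Those variables enter (15) only as additive shifts inside $\varphi$.

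For any matrix $Z$ and nonzero vectors $\omega$ and $x$,

$$
|\omega x^\top+Z|\ge|\omega|\,\Big|x+\frac{Z^\top\omega}{|\omega|^2}\Big|,\qquad |\omega x^\top+Z|\ge|x|\,\Big|\omega+\frac{Zx}{|x|^2}\Big|. \tag{16}
$$

Suppose that $x$ is uniform in a cube of radius $\delta/100$. Then (8) and the first inequality in (16) give

$$
|1-\hat k(\omega)|^2\ \mathbb E\,\varphi\Big(\frac{A_\ell}\ell(\omega x^\top+Z)\Big)\le C\Big(\frac{\ell}{A_\ell\,\delta}\Big)^d\min(1,|\omega|^{-d}). \tag{17}
$$

There are three kinds of groups.

*A point that is not in a leader's group.* Drop the second factor in (15) and integrate the first over $\omega_i$. Since $r\le40$, the first inequality in (6) bounds the result by

$$
CA_\ell^{-m}\le Cr^{-(\beta+\varepsilon)m}\le C\,g(r)^{1+\theta}.
$$

*A leader without a partner.* Average over $v_i$ using (17) with $\delta=1$, and then integrate the first factor over $\omega_i$. By the second inequality in (6), the result is at most

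$$
CA_\ell^{-m}(\ell/A_\ell)^d=C\ell^{-(\beta-\varepsilon)m-(\beta-1-\varepsilon)d}\le C\,g(r)^{1+\theta}. \tag{18}
$$

*A leader $u_i$ with partner $u_l$ at distance $\delta$.* Change variables to $q=\omega_i+\omega_l$ and $\omega=\omega_l$. The first factor in (15) depends only on $q$. In the second, the group contributes

$$
q(v_i-z)^\top+\omega(v_l-v_i)^\top .
$$

Fix $q$ and $v_i$, and bound $|1-\hat k(\omega_i)|^2$ by $C$.

- If $m<d$, average over $v_l$ using (17). The bound is integrable over $\omega\in\mathbb R^m$, and we obtain $C(\ell/(A_\ell\delta))^d$.
- If $m\ge d$, integrate over $\omega$ directly, using the second inequality in (16) and $|v_l-v_i|\ge\delta/2$. We obtain $C(\ell/(A_\ell\delta))^m$.

We have $\ell/A_\ell\le1$, $\delta\le1$ and $\max(d,m)\le p$, so both bounds are at most $C(\ell/A_\ell)^d\delta^{-p}$. Now integrate over $q$. By (18) and (6), the result is at most

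$$
CA_\ell^{-m}(\ell/A_\ell)^d\,\delta^{-p}\le C\,g(r)^{1+\theta}g(\delta)^{1+\theta}.
$$

Multiplying the bounds for all groups, and using $g(R/2)\le Cg(R)$, gives (13). ∎

### 5.4 Proof of Corollary 1

The layers and the outputs of Algorithm 1 lie in a bounded set. The risk is therefore always at most $C$, and the upper bound for $n_d\ge Cn_d^\star$ follows from Theorem 1 with known weights.

If $n_d\le n_d^\star/C$, the two mixtures in Theorem 2 are within total variation distance $1/2$ of each other. Their layers are at distance at least $c$, so Le Cam's two-point inequality bounds the risk below by a constant.

It remains to prove the lower bound $(\log n/n_d)^{\beta_d/d}$. We use the standard empty-cell argument; see Kim and Zhou (2015) for the result when $\beta_d=2$. Fix the other layers, and embed $(\mathbb R/\mathbb Z)^d\times[-1,1]$ smoothly in $\mathbb R^D$. Divide the torus into $N^d$ cubes, where

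$$
N=\big\lceil(4n_d/\log n_d)^{1/d}\big\rceil .
$$

Let $s$ be a sum of smooth bumps of height $cN^{-\beta_d}$, one inside each cube, with independent uniform signs. Let $\mu_d$ be the law of $(U,s(U))$ with $U$ uniform. Reveal the labels to the estimator.

Each cube receives no point of this layer with probability $(1-\alpha_dN^{-d})^n\ge n_d^{-1/2}$. The expected number of empty cubes thus tends to infinity. The events that different cubes are empty are negatively correlated, so by Chebyshev's inequality some cube is empty with probability tending to one.

The sign of the first empty cube is independent of the data and of the other signs. Its two values give layers at Hausdorff distance at least $cN^{-\beta_d}$. The risk is therefore at least $cN^{-\beta_d}$, which has the stated order because $\log n_d\asymp\log n$. ∎
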